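\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\lest}{\le_{\rm st}}
\newcommand{\ord}{\preceq}
\newcommand{\ordst}{\ord_{\rm st}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Xmp}{X^{\rm mp}}
\newcommand{\mumin}{\mu^{\rm min}}
\newcommand{\mumax}{\mu^{\rm max}}

\begin{document}

\title{A short proof of the maximum packing bound\\
for two-layer loss systems with equal service rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
 This paper concerns Markovian loss systems in which customers overflow from a layer of
 dedicated servers to a layer of shared servers. Jonckheere and Leskel\"a proved that, for equal
 service rates and ordered initial states, moving customers back to dedicated servers as these
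 become free stochastically increases the whole path of the number of customers. We give a short,
 self-contained proof of their theorem, in which each customer of the original system is paired
 with a customer of the modified system and the two leave together. A small change in the pairing
 also yields their comparisons of server configurations and of service rates.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

This paper gives a short proof of a comparison theorem for multiclass loss systems with two layers
of servers. An arriving customer first tries the servers reserved for its class, then a pool
shared by all classes, and is lost if both are full. Such systems serve as models of cellular
networks and call centers. Their stationary distribution is hard to compute, but it takes a
product form under the maximum packing policy of Everitt and Macfadyen~\cite{everitt1983}, which
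returns overflowed customers to their own servers whenever possible.

Jonckheere and Leskel\"a~\cite[Theorem~2]{jonckheere2008} showed that maximum packing gives an
upper bound. For Poisson arrivals, exponential service times with a common rate, and ordered
initial states, it stochastically increases the total number of customers and the first-layer
occupancy of every class, jointly at all times. Their proof has three stages. It starts from
Massey's comparison criterion for Markov jump processes~\cite{massey1987}, extended from partial
orders to preorders. A case analysis over upper sets, and another over lower sets, then reduce the
criterion to four inequalities between transition rates. Finally, these inequalities are checked
for the two systems.

We know of no shorter proof in the literature. Leskel\"a later extended Massey's criterion to
general relations~\cite{leskela2010} and recovered the relevant preorder numerically for a small
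system~\cite{leskela2009}, referring to~\cite{jonckheere2008} for the proof. Packing bounds for
particular performance measures were given by George, Jonckheere, and
Leskel\"a~\cite{george2005} (utilization and blocking) and, in a related model, by van Dijk and
van der Sluis~\cite{vandijk2009} (loss probability); we have not compared our argument with the
proofs in these two papers. Hordijk and Ridder~\cite{hordijk1987} obtained earlier stochastic
bounds for the case where only one class has dedicated servers.

The aim here is to replace all three stages by one explicit coupling. The key observation is that
the preorder of~\cite{jonckheere2008} states exactly that a certain pairing exists: every customer
of the smaller state has its own partner in the larger state, and first-layer customers have
first-layer partners of their own class. If partners leave together, the remaining pairs show that
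the order still holds. Arrivals and repacking are then checked in a few lines. No comparison
criterion, upper set, or form of Strassen's theorem is needed.

The theorem and the preorder are due to Jonckheere and Leskel\"a, and our treatment of arrivals is
a pathwise form of their Lemma~1. Coupling loss systems through common arrivals and simultaneous
departures is classical; see Whitt~\cite{whitt1981}, Smith and Whitt~\cite{smith1981}, and
Nain~\cite{nain1990}. It is also used in~\cite[Theorems~3 and~6]{jonckheere2008} for other
comparisons. What this paper adds is the pairing that makes this technique work for maximum
packing.

Section~\ref{sec:model} defines the two systems, and Section~\ref{sec:preliminary} recalls the
order and a standard fact on couplings. The proof is in Section~\ref{sec:packing}. It does not
depend on Sections~\ref{sec:configurations} and~\ref{sec:steady}, which apply the same idea to
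other results of~\cite{jonckheere2008}. Section~\ref{sec:conclusions} contains closing remarks.

\section{Model description}
\label{sec:model}

\subsection{Overflow routing}

There are $K$ customer classes. Layer~1 has $m_k$ servers reserved for class~$k$, and layer~2 has
$n$ servers open to everyone. Class-$k$ customers arrive in a Poisson stream of rate $\lambda_k$
and have exponential service times of rate $\mu_k$, with the usual independence assumptions.
A state records the number $x_{i,k}$ of class-$k$ customers in layer~$i$, so the state space is
\[
 S = \Big\{ x \in \Z_+^K \times \Z_+^K : \ x_{1,k} \le m_k \text{ for all } k, \
 \sum_k x_{2,k} \le n \Big\}.
\]
We write $|x| = \sum_{i,k} x_{i,k}$ and let $e_{i,k}$ be the unit vectors. A class-$k$ arrival
changes the state $x$ into
\[
 T_k x =
 \begin{cases}
  x + e_{1,k} & \text{if } x_{1,k} < m_k, \\
  x + e_{2,k} & \text{if } x_{1,k} = m_k \text{ and } \sum_l x_{2,l} < n, \\
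  x           & \text{otherwise (the customer is rejected).}
 \end{cases}
\]
The overflow system with parameters $(m,n,\lambda,\mu)$ is the Markov process $X$ on $S$ that
jumps from $x$ to $T_k x$ at rate $\lambda_k$, and to $x - e_{i,k}$ at rate $\mu_k x_{i,k}$. All
paths are taken right-continuous with left limits.

\subsection{Maximum packing}

The maximum packing system has the same arrivals, and again each class-$k$ customer leaves at rate
$\mu_k$. After a departure the system instantly \emph{repacks}: if the freed server is in layer~1
and layer~2 holds a customer of its class, then one such customer moves to that server. Thus the
process $\Xmp$ on $S$ has the transitions
\[
 x \mapsto
 \begin{cases}
  T_k x       & \text{at rate } \lambda_k, \\
  x - e_{1,k} & \text{at rate } \mu_k x_{1,k} 1(x_{2,k} = 0), \\
  x - e_{2,k} & \text{at rate } \mu_k x_{1,k} 1(x_{2,k} > 0) + \mu_k x_{2,k},
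 \end{cases}
\]
as in~\cite{jonckheere2008}. It may start from any state of $S$, packed or not.

\section{Preliminary result}
\label{sec:preliminary}

Following~\cite{jonckheere2008}, we equip $S$ with the preorder
\[
 x \ord y \quad \text{if} \quad x_{1,k} \le y_{1,k} \text{ for all } k
 \quad \text{and} \quad |x| \le |y|.
\]
Two paths are ordered if their values are ordered at all times. For processes, $X \ordst Y$ means
that $\E \phi(X) \le \E \phi(Y)$ for every bounded measurable increasing function $\phi$ of the
path. The order $\lest$ for real random variables and processes is defined in the same way from
the order of the real line.

A \emph{coupling} of $X$ and $Y$ is a process $(\tilde X, \tilde Y)$ whose components have the
laws of $X$ and $Y$. If $\tilde X(t) \ord \tilde Y(t)$ for all $t$, then
$\phi(\tilde X) \le \phi(\tilde Y)$ for increasing $\phi$, and taking expectations gives
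$X \ordst Y$. We recognize couplings by the usual check of marginal rates, whose proof is included
for completeness.

\begin{lemma}
 \label{lem:marginals}
 Let $X$ and $Y$ be Markov processes on finite sets $S$ and $S'$, and let $(\tilde X, \tilde Y)$
 be a Markov process on $R \subset S \times S'$ whose components have the initial laws of $X$ and
 $Y$. Suppose that from each $(x,y) \in R$, the first component jumps to each $x' \ne x$ at the
 same total rate as $X$ does from $x$, and likewise for the second component and $Y$. Then
 $(\tilde X, \tilde Y)$ is a coupling of $X$ and $Y$.
\end{lemma}

\begin{proof}
 Let $Q$ and $q$ be the generators of $(\tilde X, \tilde Y)$ and $X$, and let $\pi(x,y) = x$. By
 assumption $Q(f \circ \pi) = (qf) \circ \pi$ for all real functions $f$ on $S$, and therefore
 $e^{tQ}(f \circ \pi) = (e^{tq} f) \circ \pi$. So, given the past of the pair up to time $s$, the
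 law of $\tilde X(s+t)$ is $e^{tq}(\tilde X(s), \cdot)$. The same argument applies to $\tilde Y$.
\end{proof}

\section{Pathwise stochastic comparison}
\label{sec:comparison}

We first prove the maximum packing bound (Section~\ref{sec:packing}), and then adapt the coupling
to systems with different parameters (Section~\ref{sec:configurations}).

\subsection{Maximum packing}
\label{sec:packing}

The following is the main theorem of~\cite{jonckheere2008}, stated together with the coupling that
proves it.

\begin{theorem}
 \label{the:packing}
 Let $\mu_1 = \dots = \mu_K$ and $X(0) \ord \Xmp(0)$. Then $X$ and $\Xmp$ have a coupling
 $(\tilde X, \tilde Y)$ with $\tilde X(t) \ord \tilde Y(t)$ for all $t \ge 0$. In particular,
 $X \ordst \Xmp$.
\end{theorem}

\begin{proof}
 For each pair of states $x \ord y$, fix a pairing that gives every customer of $x$ a partner of
 its own in $y$, as follows. First give each layer-1 customer of $x$ a layer-1 partner of the same
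 class, which is possible because $x_{1,k} \le y_{1,k}$. Then give the other customers of $x$
 arbitrary partners among the remaining customers of $y$, which is possible because
 $|x| \le |y|$. Let $(x,y)$ make the following transitions.
 \begin{itemize}
  \item[(A)] At rate $\lambda_k$, a class-$k$ customer arrives at both systems, and the new state
  is $(T_k x, T_k y)$.
  \item[(D)] Each customer of $y$ leaves at rate $\mu_1$, together with its partner in $x$ if it
  has one. The second system then repacks.
 \end{itemize}

 Transition (A) preserves the order. The layer-1 counts stay ordered, because
 $\min(x_{1,k}+1, m_k) \le \min(y_{1,k}+1, m_k)$ and the other classes are unaffected. If $y$
 accepts the customer, then $|T_k x| \le |x| + 1 \le |T_k y|$. If $y$ rejects it, then layer~2 of
 $T_k y$ is full, so $T_k y$ has at least as many customers as $T_k x$ in each of the two layers.

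 Transition (D) preserves the order. Just after the departure, every customer left in the first
 system still has its partner, so the layer-1 counts and the totals are still ordered. Repacking
 keeps the total of the second system and can only raise its layer-1 counts.

 Hence (A) and (D) define a Markov process on the finite set $\{(x,y) : x \ord y\}$, which we
 start at $(X(0), \Xmp(0))$. In each system, whatever the state of the other, class-$k$ customers
 arrive at rate $\lambda_k$ and every customer leaves at rate $\mu_1$; only the second system
 repacks. By Lemma~\ref{lem:marginals}, the process is a coupling of $X$ and $\Xmp$.
\end{proof}

The order can fail if each arriving customer is given the same service time in both
systems~\cite[Example~1]{jonckheere2008}. The coupling above avoids this because the pairing is
chosen afresh after every transition. The next example follows the same sequence of events to show
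how.

\begin{example}
 Take $K = 2$, $m = (1,0)$, and $n = 1$, and start both systems empty. Two class-1 arrivals and a
 departure from layer~1 lead to $x = e_{2,1}$ and $y = e_{1,1}$. Call the remaining customer $c$.
 A class-2 arrival is now accepted only by the second system, and a further class-1 arrival only by
 the first, giving
 \[
  x = e_{1,1} + e_{2,1}, \qquad y = e_{1,1} + e_{2,2}.
 \]
 The two copies of $c$ are no longer partners. The copy in $y$ is paired with the class-1
 newcomer, and the copy in $x$ with the class-2 customer. Exponential service times are what allow
 a change of partner, and equal rates are what allow partners of different classes.
\end{example}

\subsection{Different server configurations and service rates}
\label{sec:configurations}

Let $X$ be the overflow system with parameters $(m,n,\lambda,\mu)$, and let $Y$ be a system with
parameters $(m',n',\lambda,\mu')$, with or without maximum packing. We now compare the first layers
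through their vacant servers. For a state $x$ of $X$ and a state $y$ of $Y$, write
\[
 x \sim y \quad \text{if} \quad m_k - x_{1,k} \ge m'_k - y_{1,k} \text{ for all } k
 \quad \text{and} \quad |x| \le |y|.
\]
For identical server configurations this is the relation $x \ord y$.

\begin{theorem}
 \label{the:general}
 Suppose that
 \[
  m'_k \le m_k \text{ for all } k, \qquad
  \sum_k m_k + n \le \sum_k m'_k + n', \qquad
  \max_k \mu'_k \le \min_k \mu_k,
 \]
 and that $X(0) \sim Y(0)$. Then $X$ and $Y$ have a coupling with
 $\tilde X(t) \sim \tilde Y(t)$ for all $t \ge 0$. In particular, $|X| \lest |Y|$.
\end{theorem}

\begin{proof}
 For each $x \sim y$, fix a pairing in two rounds. First, for every $k$, form
 $\min(x_{1,k}, y_{1,k})$ pairs between the class-$k$ customers in the first layers of $x$ and
 $y$. Then give the other customers of $x$ distinct partners among the remaining customers of $y$.
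 Use the transitions (A) and (D), where now a class-$l$ customer of $y$ leaves at rate $\mu'_l$,
 and repacking is done only if $Y$ uses it. Add one more transition:
 \begin{itemize}
  \item[(E)] Each class-$k$ customer of $x$ with a class-$l$ partner leaves alone at rate
  $\mu_k - \mu'_l \ge 0$.
 \end{itemize}
 The marginal rates are those of $X$ and $Y$, so by Lemma~\ref{lem:marginals} it remains to check
 that the relation is preserved. This is clear for (E).

 In (A), the number $v$ of vacant class-$k$ servers in layer~1 becomes $(v-1)^+$ in each system,
 so these numbers stay ordered. If $y$ accepts the customer, the totals stay ordered. If $y$
 rejects it, then its layer~2 is full, so after the arrival the second system has no more vacant
 servers in all than the first. As it has at least as many servers, it has at least as many
 customers.

 In (D), every customer left in the first system still has its partner just after the departure,
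 so the totals stay ordered. The first round of pairing missed only
 $(x_{1,k} - y_{1,k})^+ \le m_k - m'_k$ of the class-$k$ customers in layer~1 of $x$. Hence, after
 the departure, the class-$k$ count in layer~1 of the first system exceeds that of the second by
 at most $m_k - m'_k$. This is the required inequality between vacancies, and repacking
 preserves it.
\end{proof}

\begin{remark}
 Theorem~\ref{the:general} contains Theorems~3 and~4 of~\cite{jonckheere2008}. The former concerns
 equal service rates, $m' = (m_1 - 1, m_2, \dots, m_K)$, and $n' = n+1$, and each of the four
 initial differences allowed there satisfies $X(0) \sim Y(0)$. The latter is the case
 $(m',n') = (m,n)$ in which one system has all its service rates equal to the largest, or to the
 smallest, rate of the other.
\end{remark}

\section{Steady-state bounds}
\label{sec:steady}

Let all arrival and service rates be strictly positive. Each system then has a finite state space
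in which the empty state can be reached from every state, so it converges in law to a unique
stationary distribution. Let $\bar X(m,n,\lambda,\mu)$ and $\bar X^{\rm mp}(m,n,\lambda,\mu)$ have
the stationary distributions without and with packing, and let $\mumin$ and $\mumax$ be the
constant vectors with entries $\min_k \mu_k$ and $\max_k \mu_k$. We recover the stochastic
inequalities of~\cite[Theorem~8]{jonckheere2008}, from which that paper derives its bounds on
overall throughput and blocking.

\begin{theorem}
 \label{the:steady}
 Let all rates be strictly positive, and let $m^* \in \Z_+^K$ satisfy $m^*_k \ge m_k$ for all $k$
 and $\sum_k m^*_k = \sum_k m_k + n$. Then
 \[
  |\bar X(m^*,0,\lambda,\mumax)| \ \lest \ |\bar X(m,n,\lambda,\mu)|
  \ \lest \ |\bar X^{\rm mp}(m,n,\lambda,\mumin)|.
 \]
\end{theorem}

\begin{proof}
 Start the three systems empty. Theorem~\ref{the:general} applies to the first and second, and
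 also to the second and third. Thus the tail probabilities of their totals are ordered at every
 time $t$, and we let $t \to \infty$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

Reading the preorder of Jonckheere and Leskel\"a as a pairing of customers reduces their maximum
packing bound, for equal service rates and ordered initial states, to a check of one arrival and
one departure. The same idea gives their comparisons of server configurations and service rates,
and with them both steady-state bounds on the total number of customers. The argument relies on
exponential service times each time partners change. It therefore does not answer the question,
raised in~\cite{jonckheere2008}, of whether the bounds hold for other service time distributions.

\begin{thebibliography}{99}

\bibitem{everitt1983}
D.~E. Everitt and N.~W. Macfadyen (1983).
Analysis of multicellular mobile radiotelephone systems with loss.
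\emph{British Telecom Technology Journal}, 1(2):37--45.

\bibitem{george2005}
L.~George, M.~Jonckheere, and L.~Leskel\"a (2005).
Does repacking improve performance of multiclass loss networks with overflow routing?
In \emph{Proceedings of the 19th International Teletraffic Congress}, pages 1365--1374.

\bibitem{hordijk1987}
A.~Hordijk and A.~Ridder (1987).
Stochastic inequalities for an overflow model.
\emph{Journal of Applied Probability}, 24:696--708.

\bibitem{jonckheere2008}
M.~Jonckheere and L.~Leskel\"a (2008).
Stochastic bounds for two-layer loss systems.
\emph{Stochastic Models}, 24(4):583--603.
Statement numbers refer to arXiv:0708.1927, version dated February 15, 2008.

\bibitem{leskela2009}
L.~Leskel\"a (2009).
Computational methods for stochastic relations and Markovian couplings.
arXiv:0906.0153.

\bibitem{leskela2010}
L.~Leskel\"a (2010).
Stochastic relations of random variables and processes.
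\emph{Journal of Theoretical Probability}, 23(2):523--546.

\bibitem{massey1987}
W.~A. Massey (1987).
Stochastic orderings for Markov processes on partially ordered spaces.
\emph{Mathematics of Operations Research}, 12(2):350--367.

\bibitem{nain1990}
P.~Nain (1990).
Qualitative properties of the Erlang blocking model with heterogeneous user requirements.
\emph{Queueing Systems}, 6:189--206.

\bibitem{smith1981}
D.~R. Smith and W.~Whitt (1981).
Resource sharing for efficiency in traffic systems.
\emph{Bell System Technical Journal}, 60:39--55.

\bibitem{vandijk2009}
N.~M. van Dijk and E.~van der Sluis (2009).
Call packing bound for overflow loss systems.
\emph{Performance Evaluation}, 66(1):1--20.

\bibitem{whitt1981}
W.~Whitt (1981).
Comparing counting processes and queues.
\emph{Advances in Applied Probability}, 13:207--220.

\end{thebibliography}

\end{document}
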